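# A Substitution Theorem for Weighted Two-Way Rounding and Constant Ceilings for Cost-Preserving Unsplittable Flows on Separable Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fractional single-source flow with $k$ terminals can be made unsplittable, at no extra cost, with additive error $O(\log k)\,d_{\max}$. Whether a constant suffices is open even for common-point interval systems, whose shared arcs are the prefixes of two orders of the terminals. We prove that on these systems recursive substitution increases the error by at most an absolute factor.

*Substitution:* if a pair of orders is built by iterated substitution from patterns of weighted discrepancy at most $\Delta$, then its own weighted discrepancy is at most $\kappa\Delta$. The constant $\kappa$ does not depend on the weights, the patterns or the depth of the recursion. For three orders the analogous statement is known to be false, even with unit weights.

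*Ceilings:* every common-point system with separable orders has a cost-preserving routing with two-sided error at most $\kappa d_{\max}$, for arbitrary demands, shares and costs. On any common-point system the error is $O(\log s)\,d_{\max}$, where $s$ is the length of the longest simple pattern of its two orders.

*A wall:* if terminals are fixed one at a time and each value is controlled only up to a window of length $d_{\max}$, then separable orders can force error $\Omega(\log k)\,d_{\max}$. Our proof avoids this through an arithmetic dichotomy for the demands.

The constant $\kappa$ is large, and a constant bound for all pairs of orders remains open.

## 1 Introduction

In the *single-source unsplittable flow* problem we are given an acyclic digraph with arc costs $\mathbf c$, a source, and $k$ terminals with demands $0<d_i\le d_{\max}$. A *routing* sends each demand along one path. Given a fractional flow $\mathbf x$ that meets the demands, we want a routing whose load vector $\mathbf y$ satisfies

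$$\mathbf c^{\mathsf T}\mathbf y\le \mathbf c^{\mathsf T}\mathbf x,\qquad y_a\le x_a+Cd_{\max}\quad\text{for every arc }a.$$

Without the cost condition, $C=1$ is possible [6]. Goemans conjectured the same with costs. Rybin [16] refuted this, and Nikolenko [15] showed that $C\ge 1.28249\ldots$ is necessary. The best general upper bound is $C=O(\log k)$, due to Kumar and Swamy [10]. The central question is whether any constant works.

The lower bounds of [15] come from *common-point interval systems*. There each terminal has two paths, and the rounding errors on the shared arcs are the weighted prefix sums of two orders of the terminals. Up to constant factors, controlling these errors on both sides is the weighted two-permutation problem of Bansal, Rohwedder and Svensson [2]. No bound better than $O(\log k)$ is known for the whole class. For arbitrary demands and shares, [15] obtains a constant on the $2^{k-1}$ deque orders.

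The natural way to attempt an unbounded lower bound is recursion: replace every terminal of a bad instance by a copy of that instance, and repeat. This operation is called *substitution*. For three orders it succeeds, turning a pattern on three items into an instance of discrepancy $\Omega(\log k)$ [14]. For two orders with unit weights, network integrality prevents any growth [9]. Unequal weights destroy integrality, so one might expect the errors of successive levels to add up again. We show that they need not.

Our contributions are as follows.

**1. A substitution theorem.** For a pair $\tau$ of orders, let $\operatorname{disc}(\tau)$ be the smallest number such that all weights in $[0,1]$ can be signed with every prefix sum of both orders bounded by it in absolute value. If $\tau$ is obtained by iterated substitution from patterns with $\operatorname{disc}\le\Delta$, then

$$\operatorname{disc}(\tau)\le\kappa\Delta\qquad\text{(Theorem 6.1)},$$

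where $\kappa$ is an absolute constant. The patterns may have any size and may vary within the recursion. Hence a permutation class has bounded weighted discrepancy if and only if its simple permutations do.

**2. Ceilings for flows.** On a common-point system with such orders, the fractional flow is a convex combination of routings with

$$|y_a-x_a|\le\kappa\Delta\,d_{\max}\quad\text{on every arc}\qquad\text{(Corollary 7.1)}.$$

One of these routings preserves any given cost. This gives a constant for all *separable* orders, a family that contains the deque orders and includes networks of unbounded genus. For arbitrary orders it replaces $\log k$ by $\log s$, where $s\le k$ is the length of the longest simple pattern (Table 1).

**3. A wall for item-by-item rounding.** The bound for deque orders can be proved by fixing one terminal at a time, using only that its possible values are at most $d_{\max}$ apart. Proposition 8.1 models such arguments as a game and shows that they lose $\Omega(\log k)$ on separable orders.

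| Instances covered | Bound on $C$ | Source |
|---|---|---|
| all instances | $O(\log k)$ | [10] |
| demands forming a divisibility chain | $1$ | [17, 13] |
| planar networks | $2$ | [18] |
| common-point, deque orders | $2$ | [15] |
| common-point, separable orders | $\kappa$ | Cor. 7.1, 7.2 |
| common-point, simple patterns of length $\le s$ | $O(\log s)$ | Cor. 7.1, 7.2 |
| common-point, substitution of patterns with $\operatorname{disc}\le\Delta$ | $\kappa\Delta$ | Cor. 7.1 |

Table 1: Upper bounds on the cost-preserving constant. The last three rows are new. They are two-sided and allow arbitrary demands, shares and costs.

**The method.** A block of terminals affects the rest of the instance only through its total. If totals could be prescribed freely, we could round from the top of the recursion down and correct each level's errors at the next. With unequal demands, however, a prescribed total may be unattainable. We measure this by a linear program, whose value we call the *slip* of the block. If the slip is small, the number of chosen terminals predicts the total accurately. If it is large, the total can be adjusted in steps of at most $d_{\max}/8$. These small steps form a scaled-down instance on the same orders, and we arrive at

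$$\operatorname{disc}(\tau)\le O(\Delta)+\tfrac12\operatorname{disc}(\tau).$$

**Scope.** We do not obtain a constant for all common-point systems or for general networks. We have not optimized $\kappa$, and the results say nothing about the values $4/3$ and $2$ conjectured in [15]. No proof uses computation.

Section 2 reviews related work and Section 3 fixes notation. Section 4 proves the top-down rounding statement, Section 5 develops the slip dichotomy, and Section 6 combines them. Section 7 returns to flows, Section 8 proves the wall, and Section 9 lists open problems.

## 2 Related work

**Additive rounding for unsplittable flows.** Constant error with exact cost preservation is known for divisibility chains [17, 13], series-parallel digraphs [12], and planar graphs, with an extension to bounded genus [18]. Bérczi, Liu, Reis and Tarnawski [3] refuted the two-sided conjecture of Morell and Skutella [13]. Kumar and Swamy [10] proved that every fractional flow in an acyclic digraph has a cost-preserving routing with $|y_a-x_a|=O(\log k)\,d_{\max}$ on all arcs. They report that Garg et al. obtained the same error bound independently. We take common-point systems and their description by two orders from [15].

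**Two-way rounding and discrepancy.** Knuth [9] rounds unit weights along two orders with error below one. Bansal, Rohwedder and Svensson [2] define the weighted problem and reduce it to a maker–breaker game. They also show that this game has value $\Omega(\log k/\log\log k)$ for general weights. Proposition 8.1 is a barrier in the same spirit, for a different game. The three-order lower bound is due to Newman, Neiman and Nikolov [14]; see also Franks [7]. Its orders are the iterated substitution of the three cyclic shifts of three items.

**Borrowed tools.** Lemma 3.2 is the binary rounding argument of Lovász, Spencer and Vesztergombi [11]. Grouping demands by size is standard; see, for example, [10]. Replacing two nearly equal weights by their difference is the idea of Karmarkar and Karp [8]. For separable permutations and the substitution decomposition, see [4, 1].

## 3 Preliminaries

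Throughout, $O(\cdot)$ hides only absolute constants. Products and quotients of vectors are taken coordinatewise, $\mathbf e_i$ is a unit vector, and $x(S)=\sum_{i\in S}x_i$ is the *total* of $x$ on $S$.

### 3.1 Order pairs and blocks

An *order pair* $\tau=(I,\pi,\sigma)$ is a finite nonempty set of *items* with two linear orders. We identify it with the permutation that lists the $\sigma$-ranks in the order $\pi$. Define

$$\|x\|=\max\{|x(P)|:\ P\text{ a prefix of }\pi\text{ or of }\sigma\},\qquad \operatorname{disc}(\tau)=\sup_{w\in[0,1]^I}\ \min_{\varepsilon\in\{\pm1\}^I}\|\varepsilon w\|.$$

Then $1\le\operatorname{disc}(\tau)\le|I|$. A subset $S\subseteq I$ carries the induced orders, and a vector supported on $S$ has the same norm in $S$ as in $I$. Zero weights are allowed, so passing to a subset cannot increase $\operatorname{disc}$.

A *block* is a nonempty set that is an interval of both orders.

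**Lemma 3.1 (localization).**

1. *For every block $B$ we have $\|x|_B\|\le2\|x\|$. In particular, $|x_i|\le 2\|x\|$.*
2. *If $x$ is supported on disjoint blocks $B_1,\dots,B_m$ and has total zero on each, then $\|x\|\le\max_j\|x|_{B_j}\|$.*

*Proof.* A prefix of $B$ is a difference of two prefixes of $I$. A prefix of $I$ splits at most one of the $B_j$. $\square$

**Lemma 3.2 (two-point rounding).** *Suppose that $\alpha_i\le x_i\le\beta_i\le\alpha_i+g$ for all $i$. Then $x$ is a convex combination of vectors $y$ with $y_i\in\{\alpha_i,\beta_i\}$ and $\|y-x\|\le g\operatorname{disc}(\tau)$.*

*Proof.* Write $x_i=\alpha_i+f_i(\beta_i-\alpha_i)$ with $f_i\in[0,1]$. Suppose first that all $f_i$ are multiples of $2^{-m}$. On the items where $f_i$ is an odd multiple, sign the weights $\beta_i-\alpha_i$ with norm at most $g\operatorname{disc}(\tau)$. Reverse all the signs with probability $\frac12$, and add $\pm2^{-m}$ to these $f_i$ accordingly.

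This step preserves the mean, makes all $f_i$ multiples of $2^{1-m}$, and moves $x$ by at most $2^{-m}g\operatorname{disc}(\tau)$. Iterate and sum the errors. General $f$ follows by taking a limit, since there are only finitely many vectors $y$. $\square$

### 3.2 Substitution trees

Disjoint blocks are themselves ordered by $\pi$ and by $\sigma$. The resulting order pair is their *pattern*. It is isomorphic to the pair induced on any set of representatives.

**Definition 3.3.** A *substitution tree* of $\tau$ is a rooted tree of blocks with root $I$ and singleton leaves, in which every internal node is partitioned by its two or more children. For $\Delta\ge1$, it is a *$\Delta$-tree* if the pattern of the children of every internal node has $\operatorname{disc}\le\Delta$. We call $\tau$ *$\Delta$-decomposable* if it has a $\Delta$-tree.

A nonempty subset inherits a $\Delta$-tree: intersect all nodes with it, and remove empty and repeated nodes. In particular, we may *contract* disjoint nodes by keeping one representative of each.

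A pair is *separable* if it has a binary substitution tree. It is *simple* if its only blocks are $I$ and the singletons.

### 3.3 Common-point interval systems

The network of a *common-point interval system* [15] has a directed path starting at the source, called the spine. Terminal $i$ is assigned an interval of spine arcs. It is reached by two private arcs: an *early* one from the first vertex of the interval, and a *late* one from the last. Some spine arc lies in all the intervals.

Let $f_i$ be the fraction of $d_i$ sent on the late path, and let $z_i\in\{0,1\}$ record whether a routing uses that path. Let $\pi$ sort the intervals by increasing left end and $\sigma$ by decreasing right end, with ties broken in any way.

The intervals containing a given spine arc form a prefix of $\pi$ if the arc precedes the common arc, and a prefix of $\sigma$ otherwise. The error on that arc is the sum of $d_i(z_i-f_i)$ over this prefix. A private arc has error at most $d_{\max}$. Hence

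$$\max_a|y_a-x_a|\le\max\{d_{\max},\ \|d(z-f)\|\}.\tag{1}$$

## 4 Rounding from the root down

Rounding each level of a $\Delta$-tree separately gives an error proportional to its depth. This section removes that dependence when some items may take arbitrary real values. The invariant allows a cut through two wires to carry strictly less than twice as much as a single wire, and this gap pays for the errors of each level.

Fix a $\Delta$-tree. Declare each item either *free*, or *binary* with a weight $w_i\in[0,1]$. A node is *open* if it contains a free item. Assume that the root and all internal nodes are open. In every internal node, designate one open child as *principal*. All other open nodes, including the root, are *secondary*.

**Proposition 4.1 (hierarchical rounding).** *For each secondary node $v\ne I$, let $T_v\subseteq\mathbb R$ be a closed set that meets every closed interval of length $1$. Let $|t_0|\le1$. Then there is $x\in\mathbb R^I$ such that*

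- *$x_i=\pm w_i$ for every binary item;*
- *$x(I)=t_0$, and $x(v)\in T_v$ for every secondary node $v\ne I$;*
- *$\|x\|\le216\Delta$.*

*Proof.* **States.** We choose the totals of the nodes from the root down. On reaching an open node $v$, we know its total $t$. We also know the totals $a$ and $b$ of the items that precede $v$ in $\pi$ and in $\sigma$. The *state* of $v$ is

$$h=(a,\ -a-t,\ -b,\ b+t),$$

whose coordinates sum to zero. Put

$$Q=48\Delta,\qquad L_1=L_3=4Q,\qquad L_2=6Q.$$

A state is *admissible* if any $j$ of its coordinates sum to at most $L_j$, for $j=1,2,3$. All its coordinates then have absolute value at most $4Q$. The state of the root is admissible.

Let $v$ be an internal node with an admissible state. We will give its children permitted totals that sum to $t$, with two properties:

- every open child has an admissible state;
- the running sums along the children, started at $a$ in $\pi$ and at $b$ in $\sigma$, have absolute value at most $216\Delta$.

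This suffices, since every proper nonempty prefix of $I$ ends between two consecutive children of some node.

**The network of a node.** Draw two wires, one for each order, and mark the children of $v$ on each wire in that order. For an open child, identify its two marks. The resulting vertex is a *junction* with four *ports*. The two marks of a binary child stay separate. The wires have four *ends*. A piece of wire between consecutive junctions is an *inner stretch*, and a piece between an end and the nearest junction is an *outer stretch*.

Given totals for the children, let the $\pi$-wire carry its running sum forward, and let the $\sigma$-wire carry the negative of its running sum forward. This is a flow with the following properties:

- the inflows at the four ends are $h$;
- flow is conserved at every junction;
- a binary child $i$ injects $x_i$ at its $\pi$-mark and withdraws $x_i$ at its $\sigma$-mark.

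Conversely, every such flow defines totals that sum to $t$. The inflows at the ports of a junction form the state of that child.

A *test* $(u,S)$ consists of a junction $u$ and a nonempty proper subset $S$ of its ports. Its *value* is the net inflow into $u$ through $S$. We must make every value at most $L_{|S|}$.

From each port of $u$, a half-wire runs to an end. Call the test *forced* if the half-wires of $S$ share no junction other than $u$ with the remaining half-wires. Their union $U$, with $u$ removed, is the *region* of the test. It contains exactly $|S|$ ends and is attached to the rest of the network only at $u$. By conservation, a forced test has value

$$h(U)+\sum_{i\text{ binary}}x_i\,\chi_U(i).\tag{2}$$

Here $h(U)\le L_{|S|}$ is the inflow at the ends in $U$, and $\chi_U(i)=\mathbf 1[\pi\text{-mark of }i\in U]-\mathbf 1[\sigma\text{-mark of }i\in U]$. A one-port test is forced exactly when its port lies on an outer stretch.

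**Step 1: routing the state with slack.** Ignore the binary children for now. We construct a flow with end inflows $h$ that carries at most $4Q$ everywhere and gives every unforced test a value at most $L_{|S|}-Q$.

Decompose $h$ into commodities from positive ends to negative ends. Their total amount is at most $6Q$, and those using any one end total at most $4Q$.

The graph of junctions and inner stretches is the union of two edge-disjoint spanning paths, so it has no bridge. Let a commodity enter at junction $u'$ and leave at junction $u''$. By Menger's theorem in each biconnected component, there are two edge-disjoint $u'$–$u''$ paths such that every other common vertex separates $u'$ from $u''$. Send half of the commodity along each path.

Outer stretches now carry at most $4Q$ and inner stretches at most $3Q$. This settles the unforced tests with one or three ports.

Let $(u,S)$ be unforced with $|S|=2$. A commodity contributes at most half its amount unless both its paths visit $u$. Suppose they both do and $u\notin\{u',u''\}$. Then $u$ separates $u'$ from $u''$, so the two ports of entry form a forced test, as do the two ports of exit. Thus $S$ contains one port of each kind, and the contribution is zero.

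It remains to consider commodities that use an outer stretch at $u$. There are three cases.

- If $u$ has one outer stretch, all these commodities use the same end.
- If $u$ has two, they form a forced test, so $S$ has one outer and one inner port. A commodity that uses just one of the two outer stretches divides evenly over the inner ports and contributes at most half its amount. Only the commodity between these two ends can contribute more.
- If $u$ has more than two, it is the only junction and all its tests are forced.

So the commodities that contribute more than half their amount total at most $4Q$. The value is at most $\frac12\cdot6Q+\frac12\cdot4Q=5Q$, as required.

**Step 2: signing the binary children.** Call a forced test *critical* if $h(U)>L_{|S|}-Q$. After Step 1, every other test has slack at least $Q$.

We claim that the critical regions form a chain. By admissibility, at most one end has inflow above $3Q$, and at most one has inflow below $-3Q$. A critical region with one end is the outer stretch of the former. A critical region with three ends omits only the outer stretch of the latter and its junction. If two ends have total inflow above $5Q$, each has inflow above $Q$, and the other two have inflow below $-Q$. So a critical region with two ends contains exactly the positive ends. It follows that critical regions with different numbers of ends are nested.

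Now compare two critical regions with the same two ends, at distinct junctions $u$ and $u'$. These ends lie on different wires, since a whole wire can be a region only if there is a single junction. As the test at $u$ is forced, $u'$ lies on both of its half-wires or on neither. In either case the regions are nested. This proves the claim.

Write the chain as $U_1\subseteq\dots\subseteq U_q$. For each binary child $i$, the set $J_i=\{j:\chi_{U_j}(i)\neq0\}$ is an interval on which $\chi_{U_j}(i)$ is constant. Let $W_j$ be the total weight of the binary children with $j\in J_i$. Choose an inclusion-minimal set $F$ of binary children such that

$$w(F_j)\ge\min\{4\Delta,W_j\}\quad\text{for all }j,\qquad\text{where }F_j=\{i\in F:j\in J_i\}.$$

By minimality, every $i\in F$ has a witness $j\in J_i$ with $w(F_j)<4\Delta+1\le5\Delta$. Fix any $j$. The members of $F_j$ with witness at most $j$ all have the largest of these witnesses in their intervals, so they weigh at most $5\Delta$. The same holds on the other side. Hence $w(F_j)\le10\Delta$ for every $j$.

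Sign each $i\in F$ so that $x_i\chi_{U_j}(i)\le0$ for all $j$. Sign the remaining binary children with norm at most $\Delta$ in the pattern of $v$. The latter contribute at most $2\Delta$ per wire to the sum in (2), so at most $4\Delta$ in all. If $w(F_j)<4\Delta$, they contribute nothing at $U_j$, because then $w(F_j)=W_j$. Thus the sum in (2) is nonpositive for every critical test, and all critical tests are satisfied.

We now add the flow of the binary children. For $i\in F$, send $x_i$ between its marks along a simple path. Consider a piece of wire outside $U_j$ and inside $U_{j+1}$, where $U_0$ is empty and $U_{q+1}$ is the whole network. Each region is attached at a single vertex. So a simple path through this piece cannot have both endpoints in $U_j$, or both outside $U_{j+1}$. Since $J_i\ne\varnothing$, it follows that $J_i$ contains $j$ or $j+1$. These paths therefore add at most $20\Delta$ to any piece of wire.

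For $i\notin F$, send $x_i$ along the $\pi$-wire to the principal junction, and from there along the $\sigma$-wire. On each piece of wire this adds a prefix or suffix sum, of absolute value at most $2\Delta$.

**Step 3: rounding the secondary children.** The current total of each secondary child $u$ lies between two points of $T_u$ at distance at most $1$. By Lemma 3.2 in the pattern of $v$, we can move all these totals into their sets by a change of norm at most $\Delta$. Let the principal child absorb the net change. The flow changes by at most $2\Delta$ on every piece of wire. By (2), forced tests do not change.

Steps 2 and 3 together change each flow by at most $24\Delta$. A test is determined by the flows at no more than two ports, so its value changes by at most $48\Delta=Q$. Hence the noncritical tests are satisfied too. Finally, every wire carries at most $4Q+24\Delta=216\Delta$. $\square$

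## 5 Rounding to integer multiples of the weights

Proposition 4.1 leaves real values on the free items. We now replace real values by integer multiples of the weights. Section 6 will turn these multiples into signs.

**Theorem 5.1.** *There is an absolute constant $\kappa_1$ with the following property. If $\tau$ is $\Delta$-decomposable, $w\in(0,1]^I$ and $\xi\in\mathbb R^I$, then some $z\in\mathbb Z^I$ satisfies*

$$\max_i|z_i-\xi_i|\le\kappa_1\Delta,\qquad\|w(z-\xi)\|\le\kappa_1\Delta+\tfrac18\operatorname{disc}(\tau).$$

Put

$$\delta=\tfrac18,\qquad K=432\Delta,\qquad\gamma=\frac{\delta}{30K}.$$

In Sections 5.1–5.3, the pair $\tau$ is $\Delta$-decomposable and all weights lie in $[1-\delta,1]$.

### 5.1 Slip

If $y$ lists weighted amounts, then $\sum_iy_i/w_i$ is the corresponding number of items. Slip measures how far this number can move while the weighted total stays zero.

**Definition 5.2.** The *slip* of a nonempty set $S\subseteq I$ is

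$$\rho(S)=\max\Big\{\sum_{i\in S}\frac{y_i}{w_i}:\ y\in\mathbb R^S,\ y(S)=0,\ \|y\|\le1\Big\}.$$

Equal weights have slip zero. If $\pi=\sigma$, summation by parts shows that the slip is the total variation of $1/w$ along the order.

**Lemma 5.3.**

1. *Slip is monotone under inclusion. If $B_1,\dots,B_m$ are disjoint blocks of $S$, then $\sum_j\rho(B_j)\le\rho(S)$.*
2. *For $y\in\mathbb R^S$ and $p\in S$,*
$$\Big|y(S)-w_p\sum_{i\in S}\frac{y_i}{w_i}\Big|\le2w_p\,\rho(S)\,\|y\|.$$
3. *For $p\in S$ and $i\notin S$, we have $\rho(S\cup\{i\})\le3\rho(S)+2\,|1/w_i-1/w_p|$.*

*Proof.* (1) Extend optimal vectors by zero. For disjoint blocks, their sum is feasible by Lemma 3.1.

(2) Apply the definition to $\pm(y-y(S)\mathbf e_p)$, which has total zero and norm at most $2\|y\|$.

(3) Let $y$ be optimal for $S\cup\{i\}$. Since $|y_i|\le2$, the vector $y+y_i(\mathbf e_p-\mathbf e_i)$ is supported on $S$, has total zero, and has norm at most $3$. Its objective differs from that of $y$ by at most $2|1/w_i-1/w_p|$. $\square$

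### 5.2 The dichotomy

The next two lemmas show that a set either can be rounded as if its weights were equal, or contains a small integral move.

**Lemma 5.4 (small slip).** *If $\rho(S)\le\frac1{48}$, then for every $\xi\in\mathbb R^S$ there is $z\in\mathbb Z^S$ with $z(S)=\lfloor\xi(S)\rfloor$ and $\|w(z-\xi)\|\le K$.*

*Proof.* Take a $\Delta$-tree of $S$ and make all items free. In each internal node, let a child of largest slip be principal.

For a secondary node $v$, follow principal children down to a leaf $p(v)$. Let $H(v)$ be the set of secondary children of the nodes on this path. Then $v$ is the disjoint union of $\{p(v)\}$ and the members of $H(v)$. Each item equals $p(v)$ for exactly one secondary $v$. Lemma 5.3(1) gives

$$\sum_{u\in H(v)}\rho(u)\le\rho(v),\qquad\rho(u)\le\tfrac12\rho(v)\quad(u\in H(v)).\tag{3}$$

The second inequality holds because $u$ has a principal sibling with at least as much slip.

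Apply Proposition 4.1 with

$$T_v=w_{p(v)}\big(\mathbb Z-\xi(v)\big),\qquad t_0=w_{p(S)}\big(\lfloor\xi(S)\rfloor-\xi(S)\big).$$

We obtain $y$ with $\|y\|\le K/2$ such that $N_v=\xi(v)+y(v)/w_{p(v)}$ is an integer for every secondary $v$. Define

$$z_{p(v)}=N_v-\sum_{u\in H(v)}N_u.$$

Then $z(v)=N_v$ for all secondary $v$. In particular, $z(S)=\lfloor\xi(S)\rfloor$.

Put $x=w(z-\xi)$, $E=\|x\|$ and $r=x-y$. For secondary $v$ we have $w_{p(v)}\sum_{i\in v}x_i/w_i=y(v)$. Lemmas 5.3(2) and 3.1 therefore give

$$|r(v)|\le4\rho(v)E.\tag{4}$$

We show by induction from the leaves that $\|r|_v\|\le24\rho(v)E$ for secondary $v$. A prefix of $v$ consists of at most three parts:

- some whole members of $H(v)$, which contribute at most $4\rho(v)E$ by (3) and (4);
- the item $p(v)$, which contributes at most $|r(v)|+\sum_{u\in H(v)}|r(u)|\le8\rho(v)E$;
- a prefix of one further member $u$, which contributes at most $24\rho(u)E\le12\rho(v)E$.

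These bounds sum to $24\rho(v)E$. At the root we get $E\le K/2+E/2$, so $E\le K$. $\square$

**Lemma 5.5 (large slip).** *If $\rho(B)>\gamma$, there is $z\in\mathbb Z^B$ such that $g=wz$ satisfies*

$$\frac\delta{30}\le g(B)\le\delta,\qquad\|g\|\le60K.$$

*Proof.* Suppose first that $1/w_p-1/w_i>\gamma$ for some $i,p\in B$. Then $\gamma/2<w_i-w_p\le\delta$. Put $m=\lfloor\delta/(w_i-w_p)\rfloor$ and $z=m(\mathbf e_i-\mathbf e_p)$. The total of $g$ lies in $[\delta/2,\delta]$, and $\|g\|\le m\le60K$.

Otherwise take an inclusion-minimal $S\subseteq B$ with $\rho:=\rho(S)>\gamma$. Singletons have slip zero, so $|S|\ge2$. Lemma 5.3(3) gives $\rho\le5\gamma\le\frac1{48}$. Let $y$ attain $\rho$, fix $p\in S$, and put

$$\xi=4K\,(y/w-\rho\,\mathbf e_p).$$

Then $\xi(S)=0$, while $w\xi$ has total $-4K\rho w_p$ and norm at most $8K$.

Lemma 5.4 gives an integer vector $z$ with $z(S)=0$ such that $x=w(z-\xi)$ has norm at most $K$. Since $\sum_ix_i/w_i=0$, Lemma 5.3(2) gives $|x(S)|\le2K\rho w_p$. Hence $wz=w\xi+x$ has norm at most $9K$, and the absolute value of its total lies in

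$$[\,2K\rho w_p,\ 6K\rho w_p\,]\subseteq[\,K\gamma,\ 30K\gamma\,]=[\,\delta/30,\ \delta\,].$$

Replace $z$ by $-z$ if necessary. $\square$

### 5.3 One class of weights

We can now round everything except one coefficient per small move.

**Lemma 5.6.** *For every $\xi\in\mathbb R^I$ there are $z^0\in\mathbb Z^I$ and a possibly empty family $\mathcal B$ of disjoint blocks with the following property. Each $B\in\mathcal B$ has a vector $g^B=wz^B$ as in Lemma 5.5 and a number $\lambda_B\in[0,1)$ such that*

$$\Big\|w(z^0-\xi)+\sum_{B\in\mathcal B}\lambda_Bg^B\Big\|=O(\Delta).$$

*Proof.* Call a node of the $\Delta$-tree *loose* if its slip exceeds $\gamma$. If the root is not loose, apply Lemma 5.4. Otherwise the loose nodes form a subtree containing the root. Let $\mathcal B$ consist of the minimal loose nodes.

The maximal non-loose nodes partition $I$. For each such node $v$, choose a representative $p_v$. Lemma 5.4 gives an integer vector $z^v$ on $v$ such that $x^v=w(z^v-\xi|_v)$ has norm at most $K$.

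Contract these nodes to free leaves. In each loose node, choose a loose child as principal whenever there is one. Then each member of $\mathcal B$ contains exactly one principal leaf, and there are no other principal leaves. Apply Proposition 4.1 with $t_0=0$ and

$$T_v=x^v(v)+w_{p_v}\mathbb Z\ \text{ for secondary leaves},\qquad T_v=\mathbb R\ \text{ for secondary internal nodes}.$$

It returns numbers $t_v$ with $\|\sum_vt_v\mathbf e_{p_v}\|\le K/2$. In particular, $|t_v|\le K$.

Add an integer to the coordinate $p_v$ of $z^v$ so that $s_v:=t_v-x^v(v)$ lies in $[0,1)$, with $s_v=0$ at secondary leaves. We still have $\|x^v\|=O(\Delta)$. The vector

$$\sum_v\big(x^v+s_v\mathbf e_{p_v}\big)$$

has total $t_v$ on each $v$. By Lemma 3.1, its norm is $O(\Delta)$.

For each $B\in\mathcal B$ with principal leaf $v$, replace $s_v\mathbf e_{p_v}$ by $\lambda_Bg^B$, where $\lambda_B=s_v/g^B(B)\le30/\delta$. This preserves the total on $B$. By Lemma 3.1, all the replacements together change the norm by $O(\Delta)$. Finally, put $z^0=\sum_vz^v+\sum_B\lfloor\lambda_B\rfloor z^B$ and keep the fractional parts of the $\lambda_B$. $\square$

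### 5.4 All weights

The small moves of all classes must be rounded together. Rounding them class by class would multiply the term $\delta\operatorname{disc}(\tau)$ by $1/\delta$.

*Proof of Theorem 5.1.* Put

$$\omega_n=(7/8)^n,\qquad I_n=\{i:\omega_{n+1}<w_i\le\omega_n\},\qquad\text{so that }\sum_{n\ge0}\omega_n=8.\tag{5}$$

Apply Lemma 5.6 to each nonempty class $I_n$ with weights $w/\omega_n$, and scale back. Each resulting set $B$ is a block of its class, and its move has total $\theta_B\in(0,\delta\omega_n]$. Choose $p_B\in B$. These are distinct items of $I$.

One application of Lemma 3.2 gives numbers $\mu_B\in\{0,1\}$ such that

$$r=\sum_B(\mu_B-\lambda_B)\theta_B\,\mathbf e_{p_B}\quad\text{satisfies}\quad\|r\|\le\delta\operatorname{disc}(\tau).$$

Let $z$ be the sum of the vectors $z^0$ of all classes and the vectors $\mu_Bz^B$. On $I_n$, the vector $w(z-\xi)-r$ equals the vector bounded in Lemma 5.6 plus

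$$\sum_{B\subseteq I_n}(\mu_B-\lambda_B)\big(g^B-\theta_B\mathbf e_{p_B}\big).$$

Each summand has total zero on its block. By Lemma 3.1 within $I_n$, the restriction of $w(z-\xi)-r$ to $I_n$ has norm $O(\Delta)\,\omega_n$. Summing over $n$ gives the norm bound.

For $i\in I_n$ we also have $|r_i|\le\delta\omega_n$. Thus $w_i|z_i-\xi_i|=O(\Delta)\,\omega_n$, which gives the coordinate bound. $\square$

## 6 The substitution theorem

Theorem 5.1 may use a weight $O(\Delta)$ times, whereas a signing uses it once. We therefore reserve groups of $O(\Delta)$ nearby items, and let each group imitate the integer multiples of a single weight.

**Theorem 6.1.** *There is an absolute constant $\kappa$ such that every $\Delta$-decomposable order pair satisfies $\operatorname{disc}(\tau)\le\kappa\Delta$.*

*Proof.* Fix $w\in[0,1]^I$, discard the zero weights, and form the classes (5). Put

$$R=\lceil(\kappa_1+250)\Delta\rceil,\qquad M=6R.$$

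**Reserving items.** In the $\Delta$-tree of a class $I_n$, call a node an *anchor* if it is minimal among the nodes with at least $M$ items. The anchors are disjoint blocks of $I_n$. In each anchor $A$, reserve $M$ items. Sort them by weight into a light, a middle and a heavy third, with $2R$ items each. Choose an item $p_A$ in the middle third.

**Signing the unreserved items.** A class without anchors has fewer than $M$ items, and we sign it arbitrarily.

In any other class $I_n$, temporarily delete all reserved items except the $p_A$. Consider the maximal nodes of the remaining tree that contain no $p_A$. Each has fewer than $M$ items, since a node with at least $M$ items contains an anchor. Sign each such node greedily so that its total has absolute value at most $\omega_n$. Contract it to a binary item with this absolute value as its weight. The two signs of that item stand for the greedy signing and its negative.

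Make the $p_A$ free. Apply Proposition 4.1 at scale $\omega_n$, with $t_0=0$, all $T_v=\mathbb R$, and any choice of principal children. It signs all unreserved items and gives each $p_A$ a real value $t_A$ with $|t_A|\le432\Delta\,\omega_n$.

Let $u$ be the vector on $I$ that has these signed weights on the unreserved items, the value $t_A$ at each $p_A$, and zero on the other reserved items. By Lemma 3.1, its restriction to $I_n$ has norm at most $(216\Delta+M+1)\omega_n$. Hence $\|u\|=O(\Delta)$.

**Signing the middle thirds.** Apply Theorem 5.1 once, to the set of all $p_A$ from all classes, with targets $\xi_A=t_A/(2w_{p_A})$. Since $|\xi_A|\le250\Delta$, we obtain integers $z_A$ with $|z_A|\le R$ such that

$$r'=\sum_A(2z_Aw_{p_A}-t_A)\,\mathbf e_{p_A}\quad\text{satisfies}\quad\|r'\|\le2\kappa_1\Delta+\tfrac14\operatorname{disc}(\tau).$$

In the middle third of $A$, give $R+z_A$ items a plus sign and $R-z_A$ items a minus sign. Their signed sum is $2z_Aw_{p_A}+\eta_A$, where

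$$|\eta_A|\le2Rs_A$$

and $s_A$ is the difference between the largest and smallest middle weights.

**Signing the outer thirds.** Match the heavy items of $A$ with its light items. For a heavy item $i$, let $g_i$ be its weight minus the weight of its partner. Then $s_A\le g_i\le\omega_n/8$. There are $2R$ pairs, so we can choose reals $y_i\in[-g_i,g_i]$ that sum to $-\eta_A$.

Apply Lemma 3.2 once, to the heavy items of all anchors. It gives $y_i'\in\{-g_i,g_i\}$ such that $r''=y'-y$ satisfies

$$\|r''\|\le\tfrac14\operatorname{disc}(\tau).$$

Give the two items of each pair opposite signs, chosen so that their signed sum is $y_i'$.

**Adding up.** All items now have signs $\varepsilon$. The vector $\varepsilon w-u-r'-r''$ is supported on the reserved items. Its total on an anchor $A$ is

$$\big(2z_Aw_{p_A}+\eta_A+y'(A)\big)-t_A-\big(2z_Aw_{p_A}-t_A\big)-\big(y'(A)+\eta_A\big)=0.$$

On an anchor of $I_n$, the absolute values of its entries sum to $O(\Delta)\,\omega_n$. By Lemma 3.1 within each class, and by (5), its norm is $O(\Delta)$. Therefore

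$$\|\varepsilon w\|\le O(\Delta)+\|u\|+\|r'\|+\|r''\|\le O(\Delta)+\tfrac12\operatorname{disc}(\tau).$$

Take the supremum over $w$. Since $\operatorname{disc}(\tau)$ is finite, we can move half of it to the left side and conclude that $\operatorname{disc}(\tau)=O(\Delta)$. $\square$

## 7 Ceilings for cost-preserving flows

**Corollary 7.1.** *In a common-point interval system with order pair $\tau$, every fractional flow $\mathbf x$ is a convex combination of routings $\mathbf y$ with*

$$|y_a-x_a|\le\operatorname{disc}(\tau)\,d_{\max}\quad\text{for every arc }a.$$

*For every cost vector, even a signed one, one of these routings has $\mathbf c^{\mathsf T}\mathbf y\le\mathbf c^{\mathsf T}\mathbf x$. If $\tau$ is $\Delta$-decomposable, the error is at most $\kappa\Delta\,d_{\max}$.*

*Proof.* Apply Lemma 3.2 to the numbers $d_if_i\in[0,d_i]$ and use (1). Arc loads are affine in the choices $z_i$, so the routings average to $\mathbf x$. One of them has at most the average cost. The last assertion is Theorem 6.1. $\square$

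**Corollary 7.2.** *Let $\tau$ be an order pair on at least two items.*

1. *If $\tau$ is separable, then $\operatorname{disc}(\tau)\le\kappa$.*
2. *If every simple pattern contained in $\tau$ has length at most $s$, then $\operatorname{disc}(\tau)=O(\log s)$.*
3. *A class of permutations closed under taking patterns has bounded $\operatorname{disc}$ if and only if its simple members do.*
4. *If the items can be partitioned into $m$ sets that induce $\Delta$-decomposable pairs, then $\operatorname{disc}(\tau)\le m\kappa\Delta$.*

*Proof.* (1) A pattern on two items has $\operatorname{disc}=1$, by using opposite signs.

(2) and (3). Every permutation of length at least two is obtained by substituting blocks into a simple permutation of length at least two [1]. So $\tau$ has a substitution tree whose patterns are simple and are contained in $\tau$. With Theorem 6.1, this proves (3).

Any pattern of length at most $s$ is the order pair of a common-point system in which every prefix occurs on a spine arc. The two-sided bound of [10], applied with all shares $\frac12$, shows that the pattern has $\operatorname{disc}=O(\log s)$. This proves (2).

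(4) Sign each set separately. $\square$

For example, every permutation avoiding $1324$ is the union of one avoiding $132$ and one avoiding $213$ [5]. Both of these are separable, so the class of $1324$-avoiding orders has ceiling $2\kappa$.

**Remark 7.3 (unbounded genus).** Consider the separable pattern $14325$ as a block of a common-point system. Its first and last terminals close a cycle with two pieces of the spine. Its three middle terminals are pairwise crossing chords of that cycle, so the network contains a subdivided $K_{3,3}$. A direct sum of $g$ copies is separable and contains $g$ disjoint such subgraphs. Thus separable systems have unbounded genus and are not covered by [18].

**Remark 7.4 (signed tree networks).** The bounds also apply to the signed tree networks of [15], in which switching terminal $i$ changes the loads along the path between two nodes $q_i,p_i$ of a tree. Order the terminals by the positions of the $q_i$ in a depth-first traversal, and again by the positions of the $p_i$. A subtree determines an interval in each order, so every error on a tree edge is a signed sum of four prefix sums. If these two orders are $\Delta$-decomposable, the conclusion of Corollary 7.1 holds with error $4\kappa\Delta\,d_{\max}$.

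## 8 A wall for item-by-item rounding

Section 5 uses the actual values of the weights. The following game shows that a bound on their size is not enough for a sequential argument.

In the *window game* on an order pair, the rounder repeatedly selects an unfixed item $i$ and a closed interval of length $1$. The adversary then fixes $x_i$ in that interval. The rounder may choose items and intervals adaptively, and wants the final norm $\|x\|$ to be small.

On deque orders, where every $\sigma$-prefix is a $\pi$-interval, the rounder achieves $\|x\|\le1$. It suffices to follow $\pi$ and keep its prefix sums in $[-\frac12,\frac12]$.

**Proposition 8.1.** *For every $j\ge0$ there is a separable order pair on $8^j$ items on which the adversary can force $\|x\|\ge j/8$.*

*Proof.* Take the complete substitution tree of height $j$ in which every internal node has the separable pattern $21436587$. This pattern consists of two consecutive copies of $2143$.

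Call a node *complete* once all its items are fixed. Its *oscillation* in an order is the length of the smallest interval containing its partial sums, including the empty one. Let $\varphi(v)$ be the sum of the two oscillations of $v$. Assign each move, except the last of the game, to the lowest node that contains the item and is still incomplete after the move.

We show by induction that the adversary can ensure $\varphi(v)\ge\ell/2$ for every node $v$ of height $\ell$, using only moves assigned to $v$ or its descendants. This is trivial for $\ell=0$.

For $\ell\ge1$, consider the move that first completes one of the two copies of $2143$ among the children of $v$. It completes some child $u$, and it is assigned to $v$. Every entry of $2143$ is interior in one of the two orders. In that order, $u$ lies directly between two complete children $u'$ and $u''$.

Follow the running sum through $u'$, $u$ and $u''$. The range it traces in $u'$ is fixed, while the range it traces in $u''$ is translated by the value now being chosen. One endpoint of the window puts the midpoints of these two ranges at distance at least $\frac12$. The adversary chooses that endpoint.

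The oscillation of $v$ in this order then exceeds the average oscillation of $u'$ and $u''$ by at least $\frac12$. In the other order it is at least their average. Hence

$$\varphi(v)\ge\tfrac12\big(\varphi(u')+\varphi(u'')\big)+\tfrac12\ge\frac\ell2.$$

At the root, $j/2\le\varphi(I)\le4\|x\|$. $\square$

The adversary wins because the total of a block stays uncertain until its last item is fixed. The dichotomy of Section 5 removes this uncertainty: the total of a block can be either predicted or tuned.

## 9 Discussion and open problems

Substitution separates two weighted orders from three orders. With three orders, a fixed pattern can produce logarithmic error. With two, no choice of weights and no depth of recursion gains more than an absolute factor over the patterns used. A family of common-point systems with unbounded critical constants must therefore contain simple patterns whose own weighted discrepancy is unbounded.

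**Open Problem 9.1 (all orders).** Is $\operatorname{disc}(\tau)$ bounded over all order pairs? By the argument of Remark 7.4, a positive answer would cover every signed tree network.

**Open Problem 9.2 (wider pieces).** Is the error bounded on networks of bounded treewidth, or for orders that avoid a fixed pattern? Our proof uses that a block has a single total, so that a small move is again one item of an order pair. A piece that occupies several intervals has a vector of totals, and its small moves no longer have this form.

**Open Problem 9.3 (the separable constant).** Determine the best cost-preserving constant for separable common-point systems. In particular, is it at most $2$?
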